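# Which Losses Can Select Variables in Multi-classification?

Claude

*Autonomous unpublished manuscript*

## Abstract

Oracle theory explains when a penalty finds the nonzero coefficients of a population risk minimizer, but not whether these coefficients belong to the relevant variables. We study the second question for linear classifiers and convex, coercive losses of at most exponential growth, when the classes are Gaussian with a common covariance matrix and arbitrary proportions. We prove two characterizations, neither of which assumes smoothness. First, a loss selects exactly the relevant variables in every such model, once the signal is scaled down enough, if and only if it is soft, meaning that its minimizer determines the class probabilities. Every hard loss discards the only relevant variable of some model, while differentiable monotone losses succeed at all signal strengths. Second, with three or more classes, a loss identifies the variables of each individual discriminant function in every such model if and only if its link is the logit, up to scale and shift. With two classes, every soft loss does so. For piecewise linear losses, both failures occur at any prescribed class proportions, the first in a model with an additional binary covariate. Finally, when the loss has the right support, local linear approximation for the supSCAD penalty finds an oracle estimator with probability tending to one. This last result assumes a fixed law for the relevant variables, bounded second moments, covariance eigenvalues bounded below, and $\log d=o(n)$.

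**Keywords** *hard classification; logit link; oracle property; supSCAD; SVM; variable selection*

## 1 Introduction

In applications such as tumor subtyping, a multi-classifier is expected to report which variables separate the classes. There are two levels to this task. One may ask which variables matter at all, and one may ask which variables enter each discriminant function. The usual approach minimizes a convex loss plus a sparsity penalty and reads both answers from the zeros of the fitted coefficients.

This paper is motivated by Li and Zhang (2021), who introduced the supSCAD penalty. They combined it with multinomial logistic regression, with the multi-category support vector machine (MSVM; Lee et al., 2004), and with its proximal version (MPSVM; Tang and Zhang, 2006). They proved an oracle property for logistic regression, studied the other two methods numerically, and suggested penalizing individual coefficients as future work.

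Extending their theorem to other losses raises a basic difficulty. A correctly specified likelihood is optimized at the true coefficients. Another loss is optimized elsewhere, and its zeros need not be the true zeros. Oracle results for the binary SVM take the support of the hinge risk minimizer as the true model (Zhang et al., 2016). We ask for which losses that identification is justified.

Most of what is known concerns two classes. The argument of Li and Duan (1989) shows that, for Gaussian data, any convex loss gives a multiple of the true direction, although the multiple may be zero. For the hinge loss it can be zero (Rifkin et al., 1999), but it is positive for two Gaussian classes of equal size (Koo et al., 2008). Chang et al. (2026) study the SVM as an estimator in binary choice models. Bartlett and Tewari (2007) connect the differentiability of a binary loss with probability estimation, and Liu et al. (2011) compare soft and hard classifiers as predictors. For several classes, Williamson et al. (2016) describe losses through their links. Duchi et al. (2018) compare losses for learning data representations, and they note that their theory does not cover finite-dimensional spaces of discriminant functions. Long and Servedio (2013) show that Fisher consistency does not ensure good prediction within the linear class. To our knowledge, the multiclass losses that select the right variables have not been characterized.

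We show that the two levels of selection correspond to two classes of losses. Detecting the relevant variables requires a loss that estimates probabilities. Finding the variables of each discriminant function requires the logit link as soon as there are three classes. Thus the robustness to the choice of loss described by Li and Duan is special to two classes, and every loss with another link violates it.

Section 2 states the characterizations. Section 3 transfers them to the supSCAD estimator, and Section 4 treats support vector machines. Section 5 discusses what remains open. All proofs are in the Appendix.

## 2 Methodology

### 2.1 Losses and Their Targets

Let $y\in\{1,\ldots,K\}$ and $x\in R^d$. Score vectors lie in $\mathcal H=\{f\in R^K:\sum_kf_k=0\}$. A *loss* consists of convex functions $L_1,\ldots,L_K$ on $\mathcal H$, where $L_k(f)$ is the cost of the scores $f$ when $y=k$. Regularity Conditions 1–3 of the Appendix are assumed throughout. We do not assume symmetry or Fisher consistency.

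Let $\mathcal P$ be the set of probability vectors with positive entries. For $p\in\mathcal P$, put
$$
M(p)=\arg\min_{f\in\mathcal H}\sum_kp_kL_k(f),\qquad \eta_k(p)=\log p_k-\frac1K\sum_l\log p_l .
$$
The loss is *soft* if $M(p)\cap M(q)=\emptyset$ whenever $p\ne q$, and *hard* otherwise. It is *logistic* if
$$
M(p)=\{c\,\eta(p)+f_0\}\quad\text{for all }p\in\mathcal P, \tag{1}
$$
for some $c\neq0$ and $f_0\in\mathcal H$. This condition concerns only the link. Besides the multinomial likelihood, it covers the exponential losses $e^{-f_k}$ and $\sum_{l\ne k}e^{f_l-f_k}$.

In a *Gaussian model*, $P(y=k)=\pi_k$ with $\pi\in\mathcal P$, and $x\mid y=k\sim N(\mu_k,\Sigma)$ with $\Sigma$ positive definite. This is a multinomial logit model. Its $K\times d$ slope matrix $B^\star$ has rows $(\mu_k-\bar\mu)^T\Sigma^{-1}$, where $\bar\mu=K^{-1}\sum_k\mu_k$. The *support* of a matrix is the set of indices of its nonzero columns. The support $S$ of $B^\star$ is the set of relevant variables.

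A *target* is a minimizer $(b,B)$ of
$$
R(b,B)=E\,L_y(b+Bx),
$$
where $b$ and the columns $\beta_{(j)}$ of $B$ lie in $\mathcal H$. An oracle that is told $S$ and minimizes the empirical loss estimates a target.

### 2.2 Selection of the Relevant Variables

In a Gaussian model, a target never includes an irrelevant variable (Lemma 1). The question is whether it keeps the relevant ones.

**Theorem 1** (Detection). *For $K\ge2$, the following are equivalent.*

1. *The loss is soft.*
2. *In every Gaussian model with $S\ne\emptyset$, every target has $B\ne0$.*
3. *For every Gaussian model there is $\varepsilon_0>0$ such that, if the means are replaced by $\varepsilon\mu_k$ with $0<\varepsilon<\varepsilon_0$, every target has support $S$.*

*Moreover, if $p\ne q$ and $M(p)\cap M(q)\ne\emptyset$, then all targets have zero slope in the one-variable model*
$$
\pi=\frac{p+q}2,\qquad x\mid y=k\sim N\left(\frac{p_k-q_k}{3(p_k+q_k)},\,1\right). \tag{2}
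$$

The effect in (2) is fixed, so more data do not help.

For strong signals we need some structure. Call a loss *monotone* if every subgradient $v\in\mathcal H$ of $L_k$ at $f$ has $v_l\ge0$ for $l\ne k$, with $v_l>0$ when $f_l$ is also a largest score. In words, raising a wrong score never lowers the cost, and raising a leading wrong score increases it. Call the loss *strictly monotone* if $v_l>0$ always holds for $l\ne k$.

**Theorem 2** (Sparsity). *If the loss is differentiable and monotone, then in every Gaussian model every target has support $S$, and $\ker B=\ker B^\star$. A strictly monotone loss has this property if and only if it is soft.*

The proof that a differentiable monotone loss keeps $x_j$ extends beyond Gaussian models. It requires only that $x$ have all exponential moments, that the class-conditional laws of the other variables $x_{-j}$ be mutually absolutely continuous, and that
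$$
x_j=\gamma^Tx_{-j}+a_y+\xi,\qquad E(\xi\mid x_{-j},y)=0, \tag{3}
$$
with $a=(a_1,\ldots,a_K)$ nonconstant.

### 2.3 Selection within the Discriminant Functions

When $K=2$, Lemma 1 and Theorem 1 show that every soft loss gives a nonzero multiple of $B^\star$. Our main result is that only logistic losses do so when $K\ge3$.

**Theorem 3** (Rigidity). *For $K\ge3$, the following are equivalent. Statements 2–4 refer to every target of every Gaussian model.*

1. *The loss is logistic.*
2. *$B_{kj}=0$ exactly when $B^\star_{kj}=0$.*
3. *$B_{kj}=B_{lj}$ exactly when $B^\star_{kj}=B^\star_{lj}$.*
4. *$B=cB^\star$ for some $c\ne0$, which may depend on the model.*

Statement 2 is what a penalty on individual coefficients needs from its loss. Statement 3 says that the boundary between each pair of classes involves the right variables. The proof also determines which losses give the optimal classifier.

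**Corollary 1.** *For $K\ge3$, the argmax rule of every target is the Bayes rule in every Gaussian model if and only if (1) holds with $c>0$ and $f_0=0$.*

If the law of the covariates is unrestricted, the logit link is needed even to recover $S$, up to a linear change of scores.

**Proposition 1.** *Let $K\ge2$. Every target has the true support in every multinomial logit model with bounded covariates and nonsingular covariance if and only if $M(p)=\{T\eta(p)+f_0\}$ for all $p$, with $T$ an invertible linear map of $\mathcal H$.*

## 3 Computational Algorithm & Oracle Properties

Let $R_n$ be the empirical risk of $n$ independent observations. The supSCAD objective is
$$
R_n(b,B)+\sum_{j=1}^dJ_\lambda(\|\beta_{(j)}\|_\infty). \tag{4}
$$
Here $J_\lambda$ is the SCAD function (Fan and Li, 2001), whose derivative is $\lambda$ on $[0,\lambda]$ and zero on $[a_0\lambda,\infty)$ for a constant $a_0>2$. We use local linear approximation (Zou and Li, 2008), taking any minimizer at each step.

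1. **Initialization.** Obtain $B^{(0)}$ by minimizing $R_n+\lambda_0\sum_j\|\beta_{(j)}\|_\infty$.
2. **Iteration.** Obtain $B^{(t+1)}$ by minimizing $R_n+\sum_jJ_\lambda'(\|\beta^{(t)}_{(j)}\|_\infty)\|\beta_{(j)}\|_\infty$.

An *oracle estimator* minimizes $R_n$ subject to $\beta_{(j)}=0$ for $j\notin S$. Let $\beta_{\min}$ be the smallest value of $\|\beta_{(j)}\|_\infty$ over all targets and all $j\in S$. By compactness, $\beta_{\min}>0$ exactly when every target has support $S$.

**Theorem 4** (Oracle). *Assume Regularity Condition 4, under which the law of $(x_S,y)$ is fixed and $\log d=o(n)$. Suppose $\beta_{\min}>0$, and fix $0<\lambda<\beta_{\min}/a_0$. Let $\lambda_0\to0$ and $\lambda_0\sqrt{n/\log(2d)}\to\infty$. Then, with probability tending to one, every iterate with $t\ge1$ is an oracle estimator, has support $S$, and is a local minimizer of (4).*

No curvature or smoothness is required. Conversely, oracle estimators approach the set of targets. If all targets omit a relevant variable, even the oracle's estimate of its coefficients tends to zero.

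## 4 Extensions to Multiclass Support Vector Machines

A loss is *piecewise linear* if each $L_k$ is a maximum of finitely many affine functions. Examples are the MSVM loss $\sum_{l\ne k}(1+f_l)_+$ and the losses of Weston and Watkins (1999) and Crammer and Singer (2001). Theorems 1 and 3 range over all class proportions, so one might hope to repair these losses by balancing the classes, as one can for two Gaussian classes. The next result rules this out.

**Theorem 5** (Fixed class proportions). *Every piecewise linear loss is hard. For each such loss and each $\pi\in\mathcal P$, the following hold.*

1. *There is a multinomial logit model with class proportions $\pi$ in which $x_1$ is binary, $x_2$ is Gaussian and independent of $x_1$ given $y$, and $x_2$ is relevant but absent from every target.*
2. *If $K\ge3$, there is a Gaussian model with class proportions $\pi$ in which the zero entries of some target differ from those of $B^\star$.*

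The model in part 1 satisfies (3), so every differentiable monotone loss keeps $x_2$.

The MPSVM loss is $\sum_{l\ne k}(1+f_l)^2$. Its conditional minimizer satisfies $1+f_k\propto1/(1-p_k)$, so it is soft but not logistic. It shows that softness alone does not suffice at all signal strengths.

**Proposition 2.** *For the MPSVM with $K=3$, there are a Gaussian model for $(x_1,y)$ and a nonconstant vector $a$ with the following property. If $x_2=ta_y+\xi$, with $\xi$ an independent standard normal variable, then the target omits $x_2$ for every $t$.*

Table 1: Selection in Gaussian models with $K\ge3$.

| Loss | Type | Relevant variables | Individual zeros |
|---|---|---|---|
| Multinomial, exponential | logistic | always right | always right |
| $\sum_{l\ne k}(1+f_l-f_k)_+^2$ | soft, monotone | always right | can be wrong |
| MPSVM | soft | right for weak signals, but see Proposition 2 | can be wrong |
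| Piecewise linear | hard | can be wrong | can be wrong |

The loss in the second row is not logistic, because a vector with $f_1>f_l+1$ for all $l\neq1$ belongs to no $M(p)$.

## 5 Discussion

The choice between soft and hard classification is often presented as a matter of whether probabilities are wanted. For linear classifiers, it also determines whether relevant variables can be lost. With three or more classes, the zeros within a discriminant function are reliable across Gaussian models only under the logit link.

We have not characterized the losses that recover $S$ at all signal strengths outside the strictly monotone class. Theorems 1 and 2 give a necessary condition and a sufficient one. We also do not know whether Theorem 3 holds for all convex losses at a single vector of class proportions; Theorem 5 settles the piecewise linear case. Finally, Theorem 4 keeps $K$ and $S$ fixed, and letting them grow would require quantitative versions of these results.

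## Appendix

### Regularity Conditions

1. Each $L_k:\mathcal H\to[0,\infty)$ is convex.
2. $\sum_kL_k(f)\to\infty$ as $|f|\to\infty$.
3. $L_k(f)\le Ce^{C|f|}$ for some $C$.
4. (For Theorem 4 only.) The data follow a Gaussian model of dimension $d=d_n$, with $\log d=o(n)$. The number $K$, the support $S$, and the law of $(x_S,y)$ do not depend on $n$. For a constant $\kappa$, all eigenvalues of $\Sigma$ are at least $1/\kappa$, and $Ex_j^2\le\kappa$ for all $j$.

Below, $|\cdot|$ is the Euclidean norm, and the constants in inequalities may change from line to line. Conditions 1–3 imply that $\sum_kL_k(f)\ge c|f|-C$ and that subgradients are bounded by $Ce^{C|f|}$. In a Gaussian model all class densities are bounded below on a ball. Hence $R$ is finite, convex and coercive, and the targets form a nonempty compact set.

We use three standard facts.

**(F1)** If finite convex functions converge pointwise to a finite coercive function, the convergence is locally uniform, and their minimizers approach its set of minimizers. The same holds in probability (Rockafellar, 1970, Theorem 10.8; Pollard, 1991).

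**(F2)** An invertible substitution $x=U\tilde x$ preserves the class of Gaussian models and the class proportions. It multiplies both $B^\star$ and the target slopes on the right by $U$.

**(F3)** In a Gaussian model, (3) holds with $\xi$ Gaussian and independent of $(x_{-j},y)$, and with $a_k=(\Sigma^{-1}\mu_k)_j/(\Sigma^{-1})_{jj}$. Thus $a$ is nonconstant exactly when $j\in S$.

### Preliminary Lemmas

The first lemma is a strict form of the Jensen argument of Li and Duan (1989).

**Lemma 1.** *Let $F$ be a random score vector with finite risk whose class-conditional laws are mutually absolutely continuous. If $\xi\sim N(0,1)$ is independent of $(F,y)$, then $EL_y(F+w\xi)>EL_y(F)$ for every nonzero $w\in\mathcal H$. Consequently, every target of a Gaussian model satisfies $\ker B^\star\subseteq\ker B$.*

*Proof.* Jensen's inequality gives the weak inequality. Equality would force $t\mapsto L_k(f+tw)$ to be affine on the real line for almost every $f$ under class $k$. By mutual absolute continuity, one $f$ would work for all $k$. This contradicts Condition 2.

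For the second claim, take $\Sigma=I$ and $\bar\mu=0$. If $u\in\ker B^\star$ is a unit vector, then $\xi=u^Tx$ is standard normal and independent of $(x-u\xi,y)$. The first claim forces $Bu=0$. □

The next lemma uses a mean-preserving coupling in the spirit of Blackwell (1953).

**Lemma 2.** *Let $z$ be a bounded covariate vector, possibly absent, with mutually absolutely continuous class-conditional laws. Let $|a_k|<1$. Given $(z,y)$, let $x\sim N(a_y/3,1)$, and let $s\in\{-1,1\}$ have mean $a_y$. Then, for all $b$, $B$ and $w\ne0$,*
$$
EL_y(b+Bz+wx)>EL_y(b+Bz+ws/3).
$$

*Proof.* Write $x=x'+\sqrt{0.19}\,Z'$ and $x'=a_y/3+0.9Z$, with $Z,Z'$ standard normal and independent of each other and of $(z,y)$. By Lemma 1, replacing $x$ by $x'$ strictly lowers the risk. Put $r=(1+a_y)/2$ and construct $s$ by
$$
P(s=1\mid z,y,Z)=r+\frac{20\,r(1-r)}{27\,E|Z|}\,\mathrm{sign}(Z).
$$
This is a probability because $E|Z|>20/27$, and it gives $s$ the required law. We have $E[0.9Z\,I(s=1)\mid z,y]=2r(1-r)/3$, and therefore $E(x'\mid z,y,s)=s/3$. Jensen's inequality finishes the proof. □

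Let $\mathcal M=\bigcup_{p\in\mathcal P}M(p)$. For a soft loss, let $q(f)$ be the unique $p$ with $f\in M(p)$. The next lemma is a multiclass counterpart of an observation of Bartlett and Tewari (2007).

**Lemma 3.** *If the loss is soft, then $\mathcal M$ is open, each $L_k$ is continuously differentiable on $\mathcal M$, and $q$ is continuous. For $f\in\mathcal M$, the null space of $V(f)=(\nabla L_1(f),\ldots,\nabla L_K(f))$ is spanned by $q(f)$.*

*Proof.* Let $f\in M(p)$, and choose subgradients $v_k$ at $f$ with $\sum_kp_kv_k=0$. If the null space of $V=(v_1,\ldots,v_K)$ had dimension at least two, it would contain a nonzero $h\in\mathcal H$. Then $f\in M(p+\delta h)$ for small $\delta$, contrary to softness. So $V$ maps $R^K$ onto $\mathcal H$. Every nearby matrix with columns in $\mathcal H$ therefore has a null vector in $\mathcal P$ close to $p$.

Let $v_k'$ be any subgradient of $L_k$ at $f$, and replace $v_k$ by $(1-\delta)v_k+\delta v_k'$. For small $\delta$, the new null vector $p'\in\mathcal P$ satisfies $f\in M(p')$. Softness gives $p'=p$, and hence $v_k'=v_k$. Thus each $L_k$ is differentiable at $f$. Subgradients at nearby points are then close to $V$, which gives the remaining claims. □

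### Proof of Theorem 1

*Proof.* Suppose $f_0\in M(p)\cap M(q)$ with $p\ne q$. Put $\pi=(p+q)/2$ and $a_k=(p_k-q_k)/(p_k+q_k)$. The vector $a$ is nonconstant, since $a\ne0$ and $\sum_k\pi_ka_k=0$. Apply Lemma 2 with $\varepsilon a$, where $0<\varepsilon\le1$. The class probabilities given $s$ lie on the segment $[p,q]$, so the constant rule $f_0$ is optimal among all functions of $s$. Every rule with nonzero slope in $x$ therefore has larger risk than $f_0$. This proves the claim about (2), and shows that statements 2 and 3 fail for a hard loss.

Now let the loss be soft. Fix $j\in S$, and take $a$ from (F3). By Lemma 3,
$$
w(b):=-\sum_k\pi_ka_k\nabla L_k(b)\ne0\quad\text{for all }b\in M(\pi). \tag{5}
$$
A constant target $b$ lies in $M(\pi)$. The derivative of the risk at $b$ in the direction $w(b)(x_j-\gamma^Tx_{-j})$ is $-|w(b)|^2<0$. This proves statement 2.

Suppose statement 3 fails. By Lemma 1, there are $j\in S$ and a sequence $\varepsilon\to0$ with targets $f=b_\varepsilon+B_\varepsilon x$ that omit $x_j$. By (F1) and Lemma 1, we may assume $B_\varepsilon\to0$ and $b_\varepsilon\to b_0\in M(\pi)$. Put $w=w(b_0)$, and take the one-sided derivative of the risk in the direction $w(\varepsilon a_y+\xi)$, which is linear in $x$. Since $\xi$ is independent of $(f,y)$,
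$$
0\le\varepsilon\,E\big[a_yw^T\nabla L_y(f)\,I(f\in\mathcal M)\big]+C\,E\big[e^{C|f|}I(f\notin\mathcal M)\big]. \tag{6}
$$
The first expectation tends to $-|w|^2$. It suffices to show that the second is $o(\varepsilon)$.

Let $h=\sum_k\pi_kL_k-\min\sum_k\pi_kL_k$, and let $f^\circ=b_\varepsilon+B_\varepsilon Z$ with $Z\sim N(0,\Sigma)$. In class $k$, $f$ has the law of $f^\circ+\varepsilon B_\varepsilon\mu_k$. Comparing the target with the best constant rule gives
$$
Eh(f^\circ)\le C\varepsilon\|B_\varepsilon\|=o(\varepsilon).
$$
Choose a bounded open set $U\supset M(\pi)$ whose closure lies in $\mathcal M$. The function $h$ is bounded away from zero outside $U$. Hence, for small $\varepsilon$,
$$
P(f\notin\mathcal M)\le P(f^\circ\notin U)=o(\varepsilon).
$$
Let $\sigma=\|B_\varepsilon\Sigma^{1/2}\|$, which is positive by statement 2. Since $U$ is bounded, $P(f^\circ\notin U)\ge ce^{-C_1/\sigma^2}$ for some $C_1$. For a sufficiently large fixed $\rho$, Gaussian tail bounds give
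$$
E[e^{C|f|}I(|f|>\rho)]\le Ce^{-C_1/\sigma^2}=o(\varepsilon).
$$
The contribution from $|f|\le\rho$ is at most $e^{C\rho}P(f\notin\mathcal M)=o(\varepsilon)$. This contradicts (6). □

### Proof of Theorem 2

*Proof.* Suppose (3) holds and a target $f=b+Bx$ omits $x_j$. Define
$$
F_{kl}=E\big[I(y=k)\,(\nabla L_k(f))_l\big].
$$
The off-diagonal entries are nonnegative. The rows sum to zero because gradients lie in $\mathcal H$. The columns sum to zero by optimality of the intercept.

Optimality of the slopes gives $E[\nabla L_y(f)(a_y+\xi)]=0$. The term in $\xi$ vanishes because $f$ depends only on $x_{-j}$. Hence $\sum_ka_kF_{kl}=0$ for every $l$, and
$$
\sum_{k\ne l}F_{kl}(a_k-a_l)^2=-2\sum_{k,l}a_kF_{kl}a_l=0 .
$$
Some score $f_l$ is largest with positive probability, and by mutual absolute continuity this is true within every class. Monotonicity gives $F_{kl}>0$ for all $k\ne l$. Therefore $a$ is constant.

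With (F3) and Lemma 1, this shows that the support is $S$. Any nonzero vector can be made a coordinate axis, so (F2) gives $\ker B=\ker B^\star$.

Now let the loss be strictly monotone. At any $f$, subgradients of $L_1,\ldots,L_K$ form the rows of the generator of an irreducible Markov chain. Its stationary distribution $p\in\mathcal P$ satisfies $f\in M(p)$. Thus $\mathcal M=\mathcal H$. If the loss is soft, it is differentiable by Lemma 3, and the first part applies. The converse follows from Theorem 1. □

### Proof of Theorem 3 and Corollary 1

*Proof.* For a logistic loss, the unique pointwise minimizer of the conditional risk is affine in $x$, with slope $cB^\star$. So statement 1 implies statement 4, which implies statements 2 and 3. Assume now statement 2 or 3. The loss is soft by Theorem 1.

**Step 1: Proportionality.** Suppose $B^\star$ is invertible as a map from $R^{K-1}$ to $\mathcal H$. Under statement 2, (F2) shows that $(B^\star u)_k=0$ implies $(Bu)_k=0$ for every $u$. The rows therefore satisfy $B_k=c_kB_k^\star$. The rows of $B$ sum to zero, and this is the only linear relation among the rows of $B^\star$. Hence all $c_k$ agree.

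Under statement 3, we obtain $B_k-B_l=c_{kl}(B_k^\star-B_l^\star)$ in the same way. Any three rows of $B^\star$ are affinely independent, so all $c_{kl}$ agree. In both cases, $B$ is a multiple of $B^\star$.

**Step 2: Models with a prescribed target.** Fix a closed ball $\mathcal C\subset\mathcal M$. All limits below are as $\varepsilon\to0$, uniformly in $b\in\mathcal C$. Let $Z$ be standard normal on $\mathcal H$, and let $\bar e_k$ be the projection of the $k$th unit vector onto $\mathcal H$. For a linear map $A$ of $\mathcal H$, consider the model in which $x=\mu_y+Z$ and $\mu_k=A^T\bar e_k$. Then $B^\star=A$. The rule $b+\varepsilon x$ is a target if the following two expressions vanish:
$$
\begin{aligned}
\Phi_1&=\sum_k\pi_kE\,\nabla L_k(b+\varepsilon\mu_k+\varepsilon Z),\\
\Phi_2&=\sum_k\pi_kE\big[\nabla L_k(b+\varepsilon\mu_k+\varepsilon Z)(\mu_k+Z)^T\big].
\end{aligned}
$$
The gradients exist almost surely, and both expressions are continuous in $(\pi,A)$.

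Let $G_\pi$ be the restriction of $V(b)\,\mathrm{diag}(\pi)$ to $\mathcal H$. By Lemma 3, both $G_\pi$ and the restriction $V_0$ of $V(b)$ to $\mathcal H$ are invertible. Continuity of the gradients on $\mathcal M$ and their exponential bound give
$$
\Phi_1=V_0(\pi-q(b))+o(1),\qquad \Phi_2=G_\pi A+o(1),
$$
uniformly for $(\pi,A)$ in a small closed ball about $(q(b),0)$. Thus the map
$$
(\pi,A)\mapsto(\pi-V_0^{-1}\Phi_1,\ A-G_\pi^{-1}\Phi_2)
$$
equals $(q(b),0)+o(1)$, and it sends that ball into itself. By Brouwer's theorem, there is a model with $\pi=q(b)+o(1)$ and $A=o(1)$ for which $b+\varepsilon x$ is a target. Lemma 1 shows that $A$ is invertible. By Step 1, $A=\tau I$ for a scalar $\tau=\tau(b,\varepsilon)$.

Put $L_k^\varepsilon(f)=EL_k(f+\varepsilon Z)$. Gaussian integration by parts turns $\Phi_2=0$ into
$$
\tau\tilde G+\varepsilon\tilde W=0, \tag{7}
$$
where
$$
\tilde G=\sum_k\pi_k\nabla L_k^\varepsilon(b+\varepsilon\mu_k)\,\bar e_k^T,\qquad
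\tilde W=\sum_k\pi_k\nabla^2L_k^\varepsilon(b+\varepsilon\mu_k).
$$

**Step 3: The derivative of the link.** For small $\varepsilon$, Lemma 3 gives a unique $q^\varepsilon(b)\in\mathcal P$ with
$$
\sum_kq_k^\varepsilon(b)\nabla L_k^\varepsilon(b)=0.
$$
It is smooth in $b$ and converges uniformly to $q(b)$. Put $\zeta^\varepsilon=\eta\circ q^\varepsilon$. Differentiating the last identity gives
$$
W+G\,D\zeta^\varepsilon=0, \tag{8}
$$
where $G=\sum_kq_k^\varepsilon\nabla L_k^\varepsilon(b)\bar e_k^T$ and $W=\sum_kq_k^\varepsilon\nabla^2L_k^\varepsilon(b)$.

Both $G$ and $\tilde G$ converge to the invertible map $G_{q(b)}$. To compare $W$ and $\tilde W$, recall that the distributional Hessian of a convex function is a measure with positive semidefinite values. Let $\varphi_t$ be the density of $tZ$. For $|\mu|\le1$,
$$
\varphi_1\le C\varphi_2,\qquad|\varphi_1(\cdot-\mu)-\varphi_1|\le C|\mu|\,\varphi_2 .
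$$
Integrate these bounds, rescaled by $\varepsilon$, against the Hessian measures. With $\omega_\varepsilon=\sum_k\mathrm{tr}\,\nabla^2L_k^{2\varepsilon}$, we obtain
$$
\|W\|\le C\omega_\varepsilon(b),\qquad\|W-\tilde W\|=o(1)\,\omega_\varepsilon(b).
$$
Equations (7) and (8) now imply
$$
\big\|D\zeta^\varepsilon(b)-(\tau/\varepsilon)I\big\|=o(1)\,\omega_\varepsilon(b).
$$
Let $\chi\ge0$ be smooth, compactly supported, and at least one on $\mathcal C$. Then
$$
\int_{\mathcal C}\omega_\varepsilon\le\int\chi\,\omega_\varepsilon=\sum_k\int L_k^{2\varepsilon}\,\mathrm{tr}\,\nabla^2\chi=O(1).
$$
Hence the trace-free part of $D\zeta^\varepsilon$ tends to zero in $L^1(\mathcal C)$. Since $\mathcal C$ was arbitrary, $\zeta=\eta\circ q$ satisfies $D\zeta=\Theta I$ on $\mathcal M$ for a scalar distribution $\Theta$.

**Step 4: Conclusion.** Use orthonormal coordinates on $\mathcal H$. Because $K\ge3$, for each $i$ there is $j\ne i$, and
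$$
\partial_i\Theta=\partial_i\partial_j\zeta_j=\partial_j\partial_i\zeta_j=0 .
$$
So $\zeta(f)=tf+\alpha$ on a connected component $\mathcal M_0$ of $\mathcal M$, for some scalar $t$ and $\alpha\in\mathcal H$.

If $f_n\in\mathcal M_0$ and $f_n\to f$, then $q(f_n)$ converges to $p=\eta^{-1}(tf+\alpha)\in\mathcal P$, and $f\in M(p)$. Thus $\mathcal M_0$ is closed as well as open, so it equals $\mathcal H$. The sets $M(p)$ are bounded, so $t\ne0$. Softness now gives $M(p)=\{(\eta(p)-\alpha)/t\}$, which is (1).

For Corollary 1, sufficiency is immediate. For necessity, the Bayes rule of (2) is not constant, so the loss is soft. When $B^\star$ is invertible, the Bayes regions of any two classes share a facet, on which their target scores must agree. Hence $B_k-B_l$ is a multiple of $B_k^\star-B_l^\star$, and Steps 1–4 give (1). Finally, $c\eta+f_0$ has the same argmax as $\eta$ for almost all $\eta$ only if $c>0$ and $f_0=0$. □

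### Proof of Proposition 1

*Proof.* If the link has the stated form, the unique target slope is $TB^\star$.

Conversely, take distinct $\eta^1,\ldots,\eta^{K+1}\in\mathcal H$, with the first $K$ affinely independent. Let the logit vector be uniform on these points. As covariates, use its $K-1$ coordinates in a basis of $\mathcal H$ and the indicator of the last point. The indicator is irrelevant.

Every function on the support is affine in these covariates. Hence every selection of conditional minimizers is a target. The indicator must have coefficient zero, so the selection at $\eta^{K+1}$ is the affine extrapolation of the first $K$ selections. Fix those selections and vary $\eta^{K+1}$. This shows that the conditional minimizer is unique and affine in $\eta$ away from the first $K$ points. Using a second, disjoint set of $K$ points removes the exceptions.

Finally, if $Ta=0$ for some nonzero $a\in\mathcal H$, the model with logits $ax$ and binary $x$ has a constant target. So $T$ is invertible. □

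### Proof of Theorem 4

*Proof.* We follow the two-step scheme of Fan et al. (2014). Since $B^\star$ has support $S$, we can write $x_{S^c}=\alpha+Ax_S+\xi$, with $\xi$ centered Gaussian and independent of $(x_S,y)$. By Lemma 1, the targets are those of the fixed model $(x_S,y)$. Let $R^*$ be their risk, and write $\|B\|_{1,\infty}=\sum_j\|\beta_{(j)}\|_\infty$.

**The initial estimator.** Comparison with a target gives
$$
R_n(b^{(0)},B^{(0)})+\lambda_0\|B^{(0)}\|_{1,\infty}\le R^*+o_p(1). \tag{9}
$$
Define $L_k^{[N]}(f)=\inf_g\{L_k(g)+N|f-g|\}$. These functions are convex and $N$-Lipschitz. They increase to $L_k$, and agree with it on any given ball for large $N$. In particular, $\sum_kL_k^{[N]}(f)\ge c|f|-C$ for large $N$. Let $R^{[N]}$ be the corresponding risk.

By (9), $\|B^{(0)}\|_{1,\infty}=O_p(1/\lambda_0)$. The largest entry of the class sample means is $O_p(1)$ in absolute value. Applying Jensen's inequality to $L_k^{[N]}$ within each class therefore gives $|b^{(0)}|=O_p(1/\lambda_0)$.

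The vector contraction inequality (Maurer, 2016) states that, for $N$-Lipschitz functions $h_i$ and independent random signs,
$$
E\sup_f\sum_i\epsilon_ih_i(f(x_i))\le\sqrt2N\,E\sup_f\sum_{i,k}\epsilon_{ik}f_k(x_i).
$$
The coordinates of $x$ are uniformly sub-Gaussian. By symmetrization, the empirical version of $R^{[N]}$ therefore differs from $R^{[N]}$ by $O_p(\lambda_0^{-1}\sqrt{\log(2d)/n})=o_p(1)$, uniformly over $|b|+\|B\|_{1,\infty}\le C/\lambda_0$. Thus, for every large fixed $N$,
$$
R^{[N]}(b^{(0)},B^{(0)})\le R^*+o_p(1). \tag{10}
$$

Any linear rule has, jointly with $(x_S,y)$, the law of $b'+B'x_S+\Gamma Z$, where $Z$ is an independent standard normal vector in $R^{K-1}$. Its risk is therefore a function of the finite-dimensional parameter $(b',B',\Gamma)$, and this function does not depend on $n$. By Lemma 1, its minimizers are the targets with $\Gamma=0$.

Given a neighborhood of these minimizers, (F1) and convexity provide $N$ and $\delta>0$ such that $R^{[N]}\ge R^*+\delta$ outside it. By (10), there are targets $B$ with
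$$
\mathrm{tr}\big[(B^{(0)}-B)\Sigma(B^{(0)}-B)^T\big]=o_p(1).
$$
The eigenvalue bound gives $\|B^{(0)}-B\|_F=o_p(1)$. With probability tending to one, the next weights are therefore zero on $S$ and $\lambda$ off $S$.

**The iterates.** By (F1), oracle estimators exist with probability tending to one and approach the set of targets. Choose one, together with subgradients $v_i$ at the observations such that $\sum_iv_i(1,x_{iS}^T)=0$. These depend only on the data $(x_{iS},y_i)$, and $n^{-1}\sum_i|v_i|^2=O_p(1)$.

For $j\notin S$, the vector $n^{-1}\sum_iv_ix_{ij}=n^{-1}\sum_iv_i\xi_{ij}$ is conditionally centered Gaussian. The maximum of its $\ell_1$ norm over $j$ is $O_p(\sqrt{\log(2d)/n})$, which is below $\lambda$ with probability tending to one. On this event, the subgradient inequality shows that the minimizers of
$$
R_n+\lambda\sum_{j\notin S}\|\beta_{(j)}\|_\infty \tag{11}
$$
are exactly the oracle estimators. Their columns in $S$ have supnorm above $a_0\lambda$, so the weights never change again. Near each of them, (4) and (11) differ by a constant. Hence they are local minimizers of (4). □

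### Proof of Theorem 5

*Proof.* The convex set $\{p:f\in M(p)\}$ depends only on the subdifferentials of the $L_k$ at $f$. So there are finitely many such sets, a finiteness property also used by Finocchiaro et al. (2022). They cover $\mathcal P$, so almost every $p$ is interior to one of them. In particular, the loss is hard.

**Part 1.** Choose $u\in\mathcal H$ so that $\pi+u$ and $\pi-u$ are interior to the sets of two score vectors $f_1$ and $f_{-1}$. Let $x_1$ be uniform on $\{-1,1\}$, with $P(y=k\mid x_1)=\pi_k+x_1u_k$. Take a small nonconstant $a$, and generate $x_2$ and $s$ as in Lemma 2 with $z=x_1$. The logits are affine in $(x_1,x_2)$, and $x_2$ is relevant.

The class probabilities given $(x_1,s)$ are close to $\pi+x_1u$. So the rule $f_{x_1}$, which is affine in $x_1$, is optimal among all functions of $(x_1,s)$. By Lemma 2, every linear rule that uses $x_2$ has larger risk.

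**Part 2.** Suppose all targets of all Gaussian models with proportions $\pi$ have the right zeros. Fix a nonzero $a\in\mathcal H$, and consider $x=\varepsilon a_y+\xi$ with $\xi\sim N(0,1)$. Append $K-2$ conditionally independent Gaussian variables to make $B^\star$ invertible, and let their effects tend to zero. Step 1 of the proof of Theorem 3, (F1) and Lemma 1 show that the one-variable model has a target $(b,w)$ with $w$ parallel to $a$. By assumption, $w\ne0$.

Let $Q=M(\pi)$ and $h=\sum_k\pi_kL_k-\min\sum_k\pi_kL_k$. The set $Q$ is a polytope. Since $h$ is piecewise linear, it lies between two positive multiples of $\mathrm{dist}(\cdot,Q)$. The risk relative to the best constant rule is
$$
\Delta(b,w)=Eh(b+w\xi)+r(b,w),\qquad|r(b,w)|\le C\varepsilon|w| .
$$
At the target, $\Delta\le0$, so
$$
Eh(b+w\xi)\le C\varepsilon|w|. \tag{12}
$$

If $Q$ lies in a hyperplane, choose $a$ not parallel to it. The left side of (12) is then at least $c|w|$, a contradiction for small $\varepsilon$. So $Q$ has nonempty interior.

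Each $L_k$ is affine on $Q$, since a positive combination of these convex functions is constant there. Let $v_k$ be its gradient, and put $Ga=\sum_k\pi_ka_kv_k$. If $Ga=0$ for some nonzero $a\in\mathcal H$, an interior point of $Q$ minimizes both functions $\sum_k\pi_k(1\pm3\varepsilon a_k)L_k$ for small $\varepsilon$. Lemma 2 then forces $w=0$. Hence $G$ is invertible.

Let $D=(Q-Q)/2$. Since $\dim\mathcal H\ge2$, almost every $a$ has the following three properties:

- It is parallel to no facet of $Q$.
- The line it spans contains no vertex of $D$.
- The function $u\mapsto u^TGa$ has a unique minimizer $u^*$ on $D$.

Fix such an $a$, and put $\theta^*=u^{*T}Ga$. Let $\theta$ be the minimum of $u^TGa$ over the multiples $u$ of $a$ that lie in $D$. Since $u^*$ is a vertex, $\theta^*<\theta\le0$.

Put $\psi(t)=E(\xi-t)_+$ and $T=\sqrt{2\log(1/\varepsilon)}$, and recall that $\log\psi(t)\sim-t^2/2$. If $b\pm tw\in Q$ and $t\to\infty$, then
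$$
Eh(b+w\xi)\le C|w|\psi(t),\qquad r(b,w)=\varepsilon w^TGa+o(\varepsilon|w|). \tag{13}
$$
The second relation holds because $\xi$ and $\xi+\varepsilon a_k$ lie in $[-t,t]$ with probability tending to one. Choose $b$ with $b\pm u^*\in Q$, and take $t=(1+\delta)T$ and $w=u^*/t$. For each $\delta>0$, (13) gives
$$
\min\Delta\le\frac{\varepsilon}{T}\left(\frac{\theta^*}{1+\delta}+o(1)\right). \tag{14}
$$

Return to the target with $w$ parallel to $a$. For each facet inequality $\nu_i^Tf\le\alpha_i$ of $Q$, put $t_i=(\alpha_i-\nu_i^Tb)/|\nu_i^Tw|$. Since $|\nu_i^Tw|\ge c|w|$, we have $Eh(b+w\xi)\ge c|w|\psi(t_i)$. By (12), $t=\min_it_i\ge(1-o(1))T$. Also $b\pm tw\in Q$, so $tw\in D$. Now (13) gives
$$
\min\Delta\ge r(b,w)\ge\frac{\varepsilon}{T}(\theta-o(1)).
$$
This contradicts (14) for small $\delta$. □

### Proof of Proposition 2

*Proof.* Write $g_k=(1+f_k)/3$, so that $\sum_kg_k=1$. The risk is a multiple of $\sum_kE[I(y\ne k)g_k^2]$. Let $x_1$ have class means $(\mu_1,\mu_2,\mu_3)=(0,1,\theta)$ and variance $\sigma^2$. Use the unnormalized class weights $\pi=(2/3,1/3,\rho)$. The risk is a strictly convex quadratic. Its minimizer is unique and continuous in $(\theta,\rho)$, including at $\rho=0$.

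Let $N$ have zero diagonal and entries $N_{kl}=g_k(\mu_l)$ for $k\ne l$. The optimality conditions say that $E[I(y\ne k)g_k(x_1)(1,x_1)]$ has a common value $(\ell_0,\ell_1)$ for all $k$. Multiplying by the coefficients of $g_k$ and summing shows that $\ell_0$ is the minimum risk. Thus $N\pi=\ell_0\mathbf 1$ with $\ell_0>0$.

Suppose $\rho>0$ and $\det N=0$. Choose $a\ne0$ with $\sum_lN_{kl}\pi_la_l=0$ for all $k$. Then $a$ is nonconstant. The gradient of the risk in the coefficients of $x_2=ta_y+\xi$ is zero for every $t$, so the unique target omits $x_2$.

It remains to find such a model. Set $\rho=0$ and let $\sigma\to0$. The rule $(1-x_1,x_1,0)$ has risk $\sigma^2$. Hence $g_1(1)$, $g_2(0)$, $g_3(0)$ and $g_3(1)$ tend to zero, and the slopes $(s_1,s_2,s_3)$ tend to $(-1,1,0)$. The optimality conditions read
$$
\begin{aligned}
\ell_0&=\pi_2N_{12}=\pi_1N_{21}=\pi_1N_{31}+\pi_2N_{32},\\
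\ell_1&=\pi_2(N_{12}+\sigma^2s_1)=\pi_1\sigma^2s_2=\pi_2N_{32}+\sigma^2s_3 .
\end{aligned}
$$
They give $\ell_0/\sigma^2\to1$, $\pi_2N_{32}/\sigma^2\to\pi_1$ and $\pi_1N_{31}/\sigma^2\to\pi_2$. Since $\det N=N_{12}N_{23}N_{31}+N_{13}N_{21}N_{32}$,
$$
\pi_1\pi_2\,\sigma^{-4}\det N\to\pi_2\theta+\pi_1(1-\theta)=\frac{2-\theta}3 .
$$
Fix a small $\sigma$, and then a small $\rho>0$. The determinant has opposite signs at $\theta=1$ and $\theta=3$, so it vanishes between them. □
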